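# Efficient Q-learning with nonignorable missing covariates, without nonresponse instruments or sensitivity parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are nonignorably missing, so are the pseudo-outcomes that Q-learning uses to estimate an optimal dynamic treatment regime. Sun, Fu and Su proved consistency and asymptotic normality of weighted Q-learning when the log odds of missingness has a constant slope in the pseudo-outcome. They require either a nonresponse instrument or a known slope. We show that, outside an exceptional set of mechanisms, the Q-function model already assumed in their theorems makes both requirements unnecessary. It suffices that one continuous covariate does not modify the odds ratio between missingness and the pseudo-outcome. That covariate may affect both directly, and the baseline odds and the odds ratio function may both be unspecified. We prove generic identification, give an explicit sufficient condition, and construct a consistent estimator. When the log odds is linear in the pseudo-outcome, with an unknown covariate-dependent slope, we construct a root-$n$ asymptotically normal estimator for any fixed number of stages. It is semiparametrically efficient for records truncated at the first missing covariate. The two earlier models are special cases. With two stages, our rank condition is necessary for regular estimation.

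## 1 Introduction

A dynamic treatment regime (DTR) chooses each treatment from the patient's accumulated history (Murphy, 2003). Q-learning estimates the best regime by regressions run backwards in time, each supplying a pseudo-outcome to the stage before it. Sun, Fu and Su (2025a), abbreviated SFS below, observed that these pseudo-outcomes inherit nonignorable missingness from later covariates. They corrected for it by inverse probability weighting under the exponential tilting model of Kim and Yu (2011). Their Theorem 2 gives consistency and asymptotic normality when a nonresponse instrument is available. Their Theorem 3 does so when the tilting parameter is known. Both assume correct Q-function models and a constant tilting parameter.

Most work with a flexible missingness mechanism uses an exclusion restriction. The tilting model with an unspecified baseline has been studied with an instrument by Shao and Wang (2016), Uehara and Kim (2018), Shetty et al. (2021) and Lee et al. (2026). Li, Miao and Tchetgen Tchetgen (2023) allow a nonparametric mechanism and keep the instrument. In sequential problems, Sun, Fu and Su (2025b) relax the Q-function models and keep the instrument, while Wei et al. (2026) let future states play its role. Sun, Miao and Wickramarachchi (2023) instead use a variable that is excluded from the outcome distribution. Results without an exclusion restriction typically specify a parametric outcome distribution or response probability (Miao et al., 2016; Morikawa and Kim, 2021; Li, Ma and Zhao, 2022; Li, Qin and Liu, 2023). The closest precedent for our approach is Rotnitzky and Robins (1997), who estimate a conditional mean model jointly with a parametric nonresponse model.

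This article shows that a conditional mean model can identify the optimal DTR even when the nonresponse model is nonparametric and excludes no covariate. We improve the theorems of SFS in three respects.

1. Consistency holds without an instrument, a sensitivity parameter or a parametric odds ratio, outside an exceptional set of baselines (Theorems 1 and 2).
2. Root-$n$ normality holds without an instrument when the tilting parameter is an unknown function of all covariates but one (Theorems 1 and 3).
3. The root-$n$ estimator is efficient jointly over all stages, for the records that weighted Q-learning uses. This includes the two models of SFS (Theorem 4).

Several tools are borrowed. The form of the efficiency bound follows the theory of conditional moment restrictions with unknown functions (Chamberlain, 1992; Ai and Chen, 2012). We use the integrated moment criterion of Domínguez and Lobato (2004) and cross-fitting (Chernozhukov et al., 2018). Our notion of genericity is modelled on prevalence (Hunt et al., 1992). The identification proof adapts identification at infinity (Chamberlain, 1986), but all response probabilities in the data stay bounded away from zero and one.

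## 2 Method

### 2.1 Setting and notation

The data come from $n$ independent and identically distributed patients followed through $T$ stages. Stage $t$ has covariates $X_t$, a treatment $A_t\in\{-1,1\}$ and an outcome $Y_t$. Put $H_1=X_1$, $H_t=(H_{t-1},A_{t-1},Y_{t-1},X_t)$ and $G_t=(H_t,A_t)$. The final outcome $Y$ is a known function of $(Y_1,\dots,Y_T)$. Only covariates can be missing. Let $R_t$ indicate that $X_t$ is complete, and let $C_t=R_1\cdots R_t$. We retain the first four assumptions of SFS.

*Assumption 1 (Consistency).* Covariates and outcomes equal their potential values under the treatments received.

*Assumption 2 (Sequential ignorability).* Given $H_t$, the treatment $A_t$ is independent of the potential covariates and outcomes.

*Assumption 3 (Positivity).* Both values of $P(A_t=\pm1\mid H_t)$ are bounded away from zero.

*Assumption 4 (Future-independent missingness).* Given $G_t$, the vector $(R_1,\dots,R_t)$ is independent of $Y_t$ and of all variables of later stages.

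The pseudo-outcomes and Q-functions are
$$V_T=Y,\qquad Q_t(g)=E(V_t\mid G_t=g),\qquad V_t=\max_a Q_{t+1}(H_{t+1},a)\quad(t<T).$$
An optimal rule maximizes $Q_t(h,a)$ over $a$. Like SFS, we assume throughout that $Q_t(g)=Q_t(g;\theta_t^*)$ for a known parametric family. Write $\theta=(\theta_1,\dots,\theta_T)\in\mathbb R^k$, and let $\dot Q_t(g)$ be the gradient in $\theta_t$ at $\theta_t^*$. Define
$$V_t(\theta)=\max_aQ_{t+1}(H_{t+1},a;\theta_{t+1}),\qquad B_t(\theta)=(1,V_t(\theta))^\top .$$

Let $R_{pse,t}$ indicate that the covariates needed to compute $V_t(\theta)$ are observed. It equals one whenever $C_{t+1}=1$. The log odds of missingness is
$$\lambda_t^*(g,v)=\log\frac{P(R_{pse,t}=0\mid G_t=g,V_t=v,C_t=1)}{P(R_{pse,t}=1\mid G_t=g,V_t=v,C_t=1)} .$$
Split $G_t=(U_t,Z_t)$, and correspondingly $g=(u,z)$. SFS impose one of the following.

*Assumption 5 (Nonresponse instrument).* $\lambda_t^*(g,v)=s_t(u)+\gamma_tv$, and $Z_t$ is associated with $V_t$ given $U_t$.

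*Assumption 6 (Known sensitivity parameter).* $\lambda_t^*(g,v)=s_t(g)+\gamma_t'v$, with $\gamma_t'$ known.

### 2.2 Why the Q-function model is informative about missingness

For a candidate log odds $\lambda$ and $t<T$, define
$$\rho_t(\theta,\lambda)=C_t\Big[R_{pse,t}B_t(\theta)\big\{1+e^{\lambda(G_t,V_t(\theta))}\big\}-\big(1,Q_t(G_t;\theta_t)\big)^\top\Big].$$
At the last stage, put $\rho_T(\theta)=C_T\{Y-Q_T(G_T;\theta_T)\}$. By Assumption 4, conditioning on $C_t=1$ does not change the law of $V_t$ given $G_t$. The true values therefore satisfy
$$E\{\rho_t(\theta,\lambda)\mid G_t,C_t=1\}=0. \tag{1}$$

For $t<T$, this gives two equations at each $g$. An unrestricted baseline $s(g)$ uses up only one of them. The other restricts the odds ratio and $\theta_t$ jointly.

We say that $\theta_t$ is *identified in a class* of log odds functions if, with $\theta_{t+1}=\theta_{t+1}^*$, every solution of (1) with a bounded $\lambda$ in the class has $\theta_t=\theta_t^*$. This is the usual notion, because every solution reproduces the law of $(G_t,R_{pse,t},R_{pse,t}V_t)$ given $C_t=1$.

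### 2.3 Weighted Q-learning with an unspecified odds ratio function

Our first model contains both Assumption 5 and Assumption 6.

*Assumption 7 (No modification of the odds ratio by $Z_t$).* For unknown functions $s_t^*$ and $\tau_t^*$,
$$\lambda_t^*(g,v)=s_t^*(u,z)+\tau_t^*(u,v).$$

Here $Z_t$ may be a single covariate, and it may affect missingness directly. The effect of the pseudo-outcome may be nonlinear and may interact with every other covariate.

Let $\Lambda_t$ be a class of continuous functions of this form that contains $\lambda_t^*$ and is compact in the supremum norm. The argument $v$ ranges over a compact interval containing all values of $V_t(\theta)$. One example is the class with a given bound on the function and its Lipschitz constant.

Write $\mathbb P_n$ for the sample mean, and let $\check\theta_T$ be the complete-case least squares estimator. For $t=T-1,\dots,1$, set $\theta_{t+1}=\check\theta_{t+1}$ and choose $(\check\theta_t,\check\lambda_t)$, with $\check\lambda_t\in\Lambda_t$, to minimize
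$$\sup_x\big|\mathbb P_n\{\rho_t(\theta,\lambda)\,\mathbb I(G_t\le x)\}\big|. \tag{2}$$
The inequality is coordinatewise.

### 2.4 Efficient weighted Q-learning with a varying tilting parameter

For $t<T$, let $\nu_t$ be Lebesgue measure on the continuous coordinates of $G_t$ times counting measure on the discrete ones. For root-$n$ inference we take the log odds to be linear in $v$.

*Assumption 8 (Varying tilting parameter).* $\lambda_t^*(g,v)=s_t^*(g)+\gamma_t^*(g)v$, where $\eta_t^*=(s_t^*,\gamma_t^*)^\top$ lies in a known closed affine subspace $\mathcal N_t$ of $L^2(\nu_t)^2$. Bounded functions are dense in its direction space $\mathcal N_t^0=\mathcal N_t-\eta_t^*$.

The case of main interest is
$$\mathcal N^{\rm free}=\{(s(u,z),\gamma(u)):\ s,\gamma\text{ arbitrary}\}.$$
It contains $\mathcal N^{\rm EE}=\{(s(u),\gamma):\gamma\in\mathbb R\}$ and $\mathcal N^{\rm SA}=\{(s(g),\gamma')\}$, which correspond to Assumptions 5 and 6. It also contains the model of Assumption 6 with $\gamma'$ unknown.

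With all quantities conditional on $C_t=1$, put
$$\mu_t(g)=E(V_t\mid g,R_{pse,t}=0),\qquad \kappa_t(g)=P(R_{pse,t}=0\mid g)\operatorname{var}(V_t\mid g,R_{pse,t}=0).$$
The *rank condition* at stage $t$ is
$$\frac{\dot Q_t^\top\delta}{\kappa_t}\begin{pmatrix}-\mu_t\\1\end{pmatrix}\in\mathcal N_t^0\quad\Longrightarrow\quad\delta=0. \tag{3}$$
For $\mathcal N^{\rm free}$, it says that $\dot Q_t^\top\delta/\kappa_t$ is a function of $u$ alone only when $\delta=0$.

We now define the estimating function. Let $f_t$ be the sub-density of $G_t$ on $\{C_t=1\}$, and write
$$\langle W\rangle_t(g)=f_t(g)E(W\mid G_t=g,C_t=1).$$
For fixed $g$ and $e\in\mathbb R^2$, let
$$\varrho_t(g;\theta,e)=R_{pse,t}B_t(\theta)\big[1+\exp\{e^\top B_t(\theta)\}\big]-(1,Q_t(g;\theta_t))^\top .$$
For a function $\eta$, write $\rho_t(\theta,\eta)=C_t\varrho_t\{G_t;\theta,\eta(G_t)\}$. Define four functions of $(g;\theta,e)$:
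$$m_t=\langle\varrho_t\rangle_t,\qquad J_t=\langle\partial_e\varrho_t\rangle_t,\qquad D_t=\langle\partial_\theta\varrho_t\rangle_t,\qquad \Omega_t=\langle\varrho_t\varrho_t^\top\rangle_t. \tag{4}$$
The derivative $\dot V_t(\theta)$ of $V_t(\theta)$ is taken at the maximizing treatment, with ties broken in a fixed way. When their arguments are omitted, $\rho_t,J_t,D_t,\Omega_t$ are evaluated at $\theta^*$ and $e=\eta_t^*(g)$.

At the last stage, let $\nu_T$ be the law of $G_T$ restricted to $\{C_T=1\}$. Put $J_T=0$, $D_T=-\partial Q_T/\partial\theta^\top$ and $\Omega_T=\operatorname{var}(Y\mid G_T)$.

For $t<T$, let $\Xi_t$ be the $2\times k$ matrix with columns in $\mathcal N_t^0$ that minimizes
$$\operatorname{tr}\int(D_t-J_t\Xi)^\top\Omega_t^{-1}(D_t-J_t\Xi)\,d\nu_t. \tag{5}$$
With $\Xi_T=0$, define
$$a_t=\Omega_t^{-1}(D_t-J_t\Xi_t),\qquad \Psi=\sum_{t=1}^Ta_t(G_t)^\top\rho_t,\qquad \mathcal I=\sum_{t=1}^T\int a_t^\top\Omega_ta_t\,d\nu_t. \tag{6}$$
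Since $D_t$ includes the derivative in $\theta_{t+1}$, earlier stages also contribute information about later ones.

### 2.5 Summary of the estimation steps

Let $M$ be a known bound on $|\eta_t^*|$, $\Omega_T$ and $1/\Omega_T$. Let $p_t$ be the number of continuous coordinates of $G_t$, and let $\alpha_t$ be the smoothness in Condition 3 below.

For each value of the discrete coordinates, divide $[0,1]^{p_t}$ into cubes of side $\ell_t=1/\lceil n^{1/(2\alpha_t+p_t)}\rceil$. Let $K_t$ be the kernel of the $L^2(\nu_t)$ projection onto piecewise polynomials of degree at most $\lceil\alpha_t\rceil$. Estimate $\langle W\rangle_t(g)$ by the training-sample mean of $C_tK_t(g,G_t)W$. Substitution in (4) defines $\hat m_t,\hat J_t,\hat D_t,\hat\Omega_t$.

Split the sample into two halves. Carry out Steps 1–3 with each half as the training sample.

1. Compute the complete-case least squares estimator $\tilde\theta_T$. Estimate $\Omega_T$ by a nearest-neighbour estimate of $E(Y^2\mid G_T,C_T=1)$ minus $Q_T(G_T;\tilde\theta_T)^2$, truncated to $[1/M,M]$. Evaluate $D_T$ at $\tilde\theta_T$.
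2. For $t=T-1,\dots,1$, set $\theta_{t+1}=\tilde\theta_{t+1}$. Choose $(\tilde\theta_t,\tilde\eta_t)$ to minimize the $L^4(\nu_t)$ norm of $\hat m_t\{\cdot\,;\theta,\eta(\cdot)\}$ over $\theta_t$ and over $\eta\in\mathcal N_t$ with $|\eta|\le M$.
3. Evaluate $\hat J_t,\hat D_t,\hat\Omega_t$ at $\tilde\theta$ and $\tilde\eta_t(g)$, and insert them in (5) and (6) to obtain $\hat a_t$. For $t<T$, set $\hat a_t=0$ if $\hat J_t$ or $\hat\Omega_t$ is not uniformly positive definite.
4. For patient $i$, form $\hat\Psi_i(\theta)=\sum_t\hat a_t(G_{t,i})^\top\rho_{t,i}(\theta,\tilde\eta_t)$, using the half that does not contain $i$. Choose $\hat\theta$ to minimize $|\mathbb P_n\hat\Psi(\theta)|$ over $|\theta-\tilde\theta|\le n^{-1/4}$, with $\tilde\theta$ from the first half.
5. Estimate the optimal rule at stage $t$ by $\arg\max_aQ_t(h,a;\hat\theta_t)$.

Each minimizer may be any measurable choice within $1/n$ of the infimum.

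## 3 Asymptotic properties

We use the following regularity conditions.

*Condition 1.* Each $\theta_t$ ranges over a compact convex set $\Theta_t$ with $\theta_t^*$ in its interior. The outcome $Y$, the functions $Q_t$ and their gradients in $\theta_t$ are bounded. The gradients are continuous in $\theta_t$, uniformly in $g$. The matrix $E(C_t\dot Q_t\dot Q_t^\top)$ is nonsingular, and $E[C_t\{Q_t(G_t;\theta_t)-Q_t(G_t)\}^2]>0$ for $\theta_t\ne\theta_t^*$.

*Condition 2.* For $t<T$, the support of $G_t$ on $\{C_t=1\}$ is $[0,1]^{p_t}$ times a finite set, $f_t$ is bounded away from zero and infinity, and $\lambda_t^*$ is bounded. For $t\le T$, $\operatorname{var}(V_t\mid G_t)$ is bounded away from zero.

*Condition 3.* For $t<T$, there are $\alpha_t>p_t/2$ and $L<\infty$ such that $f_t$ is $\alpha_t$-Hölder and $\langle R_{pse,t}V_t^j\rangle_t$ has $\alpha_t$-Hölder norm at most $L^{j+1}$ for every $j\ge0$.

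*Condition 4.* For $t<T$, $Q_{t+1}(H_{t+1},1)\ne Q_{t+1}(H_{t+1},-1)$ almost surely on $\{C_tR_{pse,t}=1\}$.

Condition 4 is the uniqueness of the optimal treatment, which SFS also assume.

For the first theorem, fix $t<T$ and drop it from the notation. Hold $\tau^*$ and the law of $V$ given $G$ fixed. Call the baseline $s^*$ *exceptional* if either of the following occurs:

- $\theta_t$ is not identified in the class of all bounded measurable functions $s(u,z)+\tau(u,v)$;
- condition (3) fails for $\mathcal N^{\rm free}$.

A baseline that is not exceptional gives identification and the rank condition in every smaller class as well.

**Theorem 1.** *Let Assumptions 1–4 and 7 and Conditions 1–2 hold. Let $Z\in[0,1]$ be one continuous coordinate of $G$. Suppose that $V$ has a conditional density $q(v\mid g)$ with respect to a fixed finite measure on a compact interval.*

*(a) Suppose that, for almost every $u$, the functions $q(\cdot\mid u,z)$, $\dot Q(u,z)$ and $Q(u,z;\theta_t)$, $\theta_t\in\Theta_t$, are polynomials in $z$, the first with coefficients in $L^1$. If $s^*(u,\cdot)$ is a nonconstant polynomial for almost every $u$, then $s^*$ is not exceptional.*

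*(b) Suppose instead that $\tau^*$ is continuous, and let $m\ge1$. Suppose that $g\mapsto q(\cdot\mid g)\in L^1$, $Q(g;\theta_t)$, $\dot Q(g)$ and their first $m$ derivatives in $z$ are jointly continuous in their arguments. Then there is a residual, and hence dense, set of $\varphi\in C^m[0,1]$ with the following property. For every continuous $s$, the baseline $s(u,z)+c\varphi(z)$ is exceptional for at most countably many $c\in\mathbb R$.*

The polynomial and smoothness requirements concern only the true law and the Q-function model. The competing mechanisms are merely bounded and measurable.

**Theorem 2.** *Let Assumptions 1–4 and 7 and Conditions 1–2 hold. Suppose that $\theta_t$ is identified in $\Lambda_t$ for each $t<T$, as it is when no baseline is exceptional. Then $\check\theta\to\theta^*$ in probability. For each $t$ and $h$, the probability that the estimated rule selects an optimal treatment at $h$ tends to one.*

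**Theorem 3.** *Let Assumptions 1–4 and 8 and Conditions 1–4 hold. For each $t<T$, suppose that $\theta_t$ is identified in $\mathcal N_t$ and that (3) holds. Both hold when $\mathcal N_t\subset\mathcal N^{\rm free}$ and the baseline is not exceptional. Then $\mathcal I$ is nonsingular and*
$$\sqrt n(\hat\theta-\theta^*)=-\mathcal I^{-1}\sqrt n\,\mathbb P_n\Psi+o_p(1)\ \overset{d}{\longrightarrow}\ N(0,\mathcal I^{-1}).$$
*Moreover, $\mathbb P_n\{\hat\Psi(\hat\theta)\hat\Psi(\hat\theta)^\top\}\to\mathcal I$ in probability, and the estimated rules are consistent in the sense of Theorem 2.*

For the lower bound, suppose that $R_{pse,t}=R_{t+1}$ on $\{C_t=1\}$, as when the Q-functions use all covariates. Our estimator and those of SFS then depend only on the truncated records
$$O=(C_1,C_1G_1,\dots,C_T,C_TG_T,C_TY_T).$$
Consider the model for $O$ given by the Q-function models and Assumptions 1–4 and 8. Take a submodel $P_\varepsilon$ that is differentiable in quadratic mean and has parameter $\theta^*+\varepsilon\delta$. An estimator is *regular* if $\sqrt n$ times its error under $P_{1/\sqrt n}$ has a limit law that is the same for all such submodels.

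**Theorem 4.** *Let Assumptions 1–4 and 8 and Conditions 1, 2 and 4 hold. Suppose that Assumption 3 also holds given $C_t=1$.*

*(a) Under the identification and rank hypotheses of Theorem 3, the limit law of every regular estimator of $\theta$ based on $O$ is the convolution of $N(0,\mathcal I^{-1})$ with a probability law.*

*(b) If (3) fails at stage 1, no regular estimator of $\theta_1$ based on $O$ exists.*

*Remark 1.* Theorem 3 covers both models of SFS. In $\mathcal N^{\rm SA}$, the first equation in (1) determines $s$ and the second determines $\theta_t$. Condition 1 then gives (3).

In $\mathcal N^{\rm EE}$, equation (1) implies the population version of their profiled equation for $\gamma$, so their unique-solution hypothesis gives identification. Condition (3) can fail there only if $\mu_t$ depends on $u$ alone. For their instrument function $l$, the derivative of the profiled equation is
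$$E\big[C_t\,l(Z_t)(1-R_{pse,t})\{\mu_t(G_t)-E(V_t\mid U_t,C_t=1,R_{pse,t}=0)\}\big].$$
It would then vanish, whereas their expansion needs it to be nonzero. By Theorem 4, their estimators cannot have smaller asymptotic covariance than $\hat\theta$ when they are regular.

The regularity conditions are not nested. We assume bounded variables and smoothness in all continuous coordinates, while SFS use exponential moments and higher-order kernels.

*Remark 2.* The following two-stage law is covered by Theorem 3 and by neither theorem of SFS. Let $G_1=(Z,A_1)$ be fully observed, with $Z$ uniform, and randomize both treatments. Let $X_2$ be binary, with success probability linear in $(1,Z,A_1,A_1Z)$ and bounded away from zero and one. Let
$$Y=b_0X_2+A_2(b_1+b_2X_2)+\epsilon ,$$
where $\epsilon$ is independent, centred, bounded and nondegenerate. Suppose $b_1(b_1+b_2)\ne0$ and $|b_1|\ne b_0+|b_1+b_2|$. Let $X_2$ be missing with log odds
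$$c_0+c_1Z+(c_2+c_3A_1)V_1,\qquad c_1c_3\ne0 .$$
Assumptions 5 and 6 fail. However, $Q_1$ is linear, Conditions 1–4 hold, and Theorem 1(a) applies with $U=A_1$. Theorem 3 therefore applies with $s(Z,A_1)$ and $\gamma(A_1)$ unspecified.

## 4 Discussion

Under the correct Q-function models assumed by SFS, the sensitivity parameter is generically determined by the data, and an instrument is generically unnecessary. Some restriction on the odds ratio is still needed. If both $s_1(g)$ and $\gamma_1(g)$ are unrestricted, then (3) fails and Theorem 4(b) applies.

There are several limitations. Without an instrument, identification rests on the Q-function model, so its correctness matters more, and the information can be small near an exceptional baseline. Our limits are pointwise in the underlying law, and we have not studied finite-sample performance. We prove no rate for a fully unspecified odds ratio function. Finally, Theorem 4 concerns the truncated records. Outcomes recorded after a missing covariate may carry further information.

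## Web Appendix A: Proof of Theorem 1

Integrals in this appendix are over $v$, with respect to the dominating measure, and $\theta$ stands for $\theta_t$. Put
$$\pi_x=\frac1{1+\exp\{x+\tau^*(u,v)\}},\qquad M_j(g,x)=\int(1-\pi_x)v^jq,\qquad \Delta(g)=Q(g;\theta)-Q(g;\theta^*).$$
The true response probability is $\pi_x$ at $x=s^*(g)$.

Suppose that $\theta$ and $s+\tau$ solve (1), and let $w=\exp\{\tau(u,\cdot)\}$. The first equation gives $e^{s(g)}=M_0/\int\pi_xwq$ at $x=s^*(g)$. Substituting in the second gives $N_1\{g,s^*(g);w,\theta\}=0$ for almost every $g$, where
$$N_1(g,x;w,\theta)=\Big\{\int\pi_xvq-Q(g;\theta)\Big\}\int\pi_xwq+M_0\int\pi_xwvq .$$

Next, $\kappa=M_2-M_1^2/M_0$ at $x=s^*(g)$. Hence $\dot Q^\top\delta=b(u)\kappa$ implies $N_2\{g,s^*(g);b(u),\delta\}=0$ for almost every $g$, where
$$N_2(g,x;b,\delta)=e^{-x}\big\{M_0\,\dot Q^\top\delta-b(M_0M_2-M_1^2)\big\}.$$

As $x\to-\infty$, we have $\pi_x=1+O(e^x)$ and $1-\pi_x=e^{x+\tau^*}+O(e^{2x})$, uniformly in $v$. Since $\int vq=Q(g;\theta^*)$,
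$$N_1\to-\Delta(g)\int wq,\qquad N_2\to\dot Q(g)^\top\delta\int e^{\tau^*}q. \tag{7}$$
The two integrals in (7) are positive for $z\in[0,1]$.

**Proof of (a).** By Fubini's theorem, for almost every $u$ the equation for $N_1$, or for $N_2$, holds for almost every $z$. Fix such a $u$. The function $N_i$ is a polynomial in $z$ whose coefficients are holomorphic in $x$ on the strip $\mathbb S=\{|\operatorname{Im}x|<\pi\}$.

Let $\mathbb D$ be the component of $\{z\in\mathbb C:s^*(u,z)\in\mathbb S\}$ that contains $[0,1]$. By the identity theorem, $N_i\{(u,z),s^*(u,z)\}=0$ throughout $\mathbb D$.

A nonconstant polynomial is open and proper. The image of $\mathbb D$ under $s^*(u,\cdot)$ is therefore open and closed in $\mathbb S$, so it equals $\mathbb S$. Choose $z_j\in\mathbb D$ with $s^*(u,z_j)=-j$. Then $|z_j|\to\infty$ and $|z_j|=O(j)$.

Let $P(z)$ be the polynomial that appears as the limit in (7). The coefficients of $N_i(\cdot,x)-P$ are $O(e^x)$. Hence $P(z_j)=O(j^ce^{-j})\to0$ for some $c$, which forces $P\equiv0$. Thus $\Delta(u,\cdot)=0$ in the first case, and $\dot Q(u,\cdot)^\top\delta=0$ in the second. Condition 1 gives $\theta=\theta^*$ and $\delta=0$, respectively. ∎

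For part (b) we need a lemma. A *rational interval* is a nondegenerate closed subinterval of $[0,1]$ with rational endpoints.

**Lemma 1.** *Let $\mathcal P$ be a $\sigma$-compact metric space. Let $F(z,x,\omega)$, defined on $[0,1]\times\mathbb R\times\mathcal P$, be real analytic in $x$, with $\partial_z^i\partial_x^jF$ jointly continuous for $i\le m$ and all $j$. There are $\sigma$-compact sets $\mathcal K_E\subset C^m(E)$, indexed by rational intervals $E$, with the following property.*

*Suppose that $\sigma$ is continuous and that, for some $\omega$, $F\{z,\sigma(z),\omega\}=0$ for all $z$. Suppose also that $F(z,\cdot,\omega)\not\equiv0$ for all $z$ in a nonempty open set. Then $\sigma|_E\in\mathcal K_E$ for some $E$.*

*Proof.* Fix $E$, an integer $r\ge1$ and rationals $x_0<x_1$. Consider the $\omega$ for which $\partial_x^rF\ne0$ on $E\times[x_0,x_1]$, and $\partial_x^{r-1}F$ has strictly opposite signs at $x_0$ and $x_1$ for each $z\in E$. They form an open, and hence $\sigma$-compact, subset of $\mathcal P$.

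For these $\omega$, the function $\partial_x^{r-1}F(z,\cdot,\omega)$ has a unique zero $x_\omega(z)$ in $(x_0,x_1)$, and this zero is continuous in $(z,\omega)$. By the implicit function theorem, it is $C^m$ in $z$ with jointly continuous derivatives. So $\omega\mapsto x_\omega$ is continuous into $C^m(E)$, and its image is $\sigma$-compact. Let $\mathcal K_E$ be the union of these images over $(r,x_0,x_1)$.

Now take $\sigma$ and $\omega$ as in the statement. On the given open set, $F(z,\cdot,\omega)$ vanishes at $\sigma(z)$ to a finite order $r(z)\ge1$. Choose $z_1$ minimizing this order, and put $r=r(z_1)$. Then $\partial_x^{r-1}F\{z,\sigma(z),\omega\}=0$ on the whole open set, while $\partial_x^rF\{z_1,\sigma(z_1),\omega\}\ne0$.

By continuity, we can choose rationals $x_0<\sigma(z_1)<x_1$ and a rational interval $E$ in the open set such that $\sigma(E)\subset(x_0,x_1)$ and $\partial_x^rF\ne0$ on $E\times[x_0,x_1]$. Strict monotonicity gives the sign condition, and $\sigma|_E=x_\omega$. ∎

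**Proof of (b).** Let $\mathcal W_j=\{w\in L^\infty:1/j\le w\le j\}$, with the weak-star topology. This space is compact and metrizable. Each integral in $N_1$ or its derivatives that involves $w$ pairs it with an $L^1$ function that is norm-continuous in $(g,x)$. Thus $N_1$ and the derivatives required in Lemma 1 are jointly continuous in $(g,x,w,\theta)$. The same holds for $N_2$ in $(g,x,b,\delta)$.

Fix a countable dense set of values of $u$. For each of them, apply Lemma 1 to $N_1$ with $\mathcal P=\mathcal W_j\times\Theta_t$, $j\ge1$, and to $N_2$ with parameter $(b,\delta)$. Let $\mathcal K_{u,E}$ be the union of the resulting sets. It is $\sigma$-compact and does not depend on the baseline.

We claim that every continuous exceptional baseline $s^*$ satisfies
$$s^*(u,\cdot)|_E\in\mathcal K_{u,E}\quad\text{for one of the countably many pairs }(u,E). \tag{8}$$

Suppose first that identification fails at some $\theta\ne\theta^*$. There is a $j$ such that, for almost every $u$, some $w\in\mathcal W_j$ solves the equation for $N_1$ at almost every $z$. By continuity it solves the equation at every $z$. Compactness of $\mathcal W_j$ and joint continuity extend this statement to every $u$. For some $u$ in the countable dense set, $\Delta(u,\cdot)$ is nonzero on a nonempty open set. By (7), $N_1$ is not identically zero in $x$ there. Lemma 1 gives (8).

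Suppose next that the rank condition fails at some $\delta\ne0$. The continuous function $\dot Q^\top\delta/\kappa$ then depends on $u$ alone, so the equation for $N_2$ holds everywhere. The same argument, with $\dot Q^\top\delta$ in place of $\Delta$, gives (8).

Finally, the set
$$\mathcal D_{u,E}=\{c(\sigma_1-\sigma_2):c\in\mathbb R,\ \sigma_1,\sigma_2\in\mathcal K_{u,E}\}$$
is $\sigma$-compact. It is therefore meagre in the infinite-dimensional Banach space $C^m(E)$. Restriction from $C^m[0,1]$ to $C^m(E)$ is continuous, linear and onto, and hence open. So the functions $\varphi$ with $\varphi|_E\notin\mathcal D_{u,E}$ for every pair $(u,E)$ form a residual set.

For such a $\varphi$ and a given pair, two different values of $c$ cannot both put $\{s(u,\cdot)+c\varphi\}|_E$ in $\mathcal K_{u,E}$. By (8), at most countably many $c$ give an exceptional baseline. ∎

## Web Appendix B: Proof of Theorem 2

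At stage $T$, the excess population least squares criterion is $E[C_T\{Q_T(G_T;\theta_T)-Q_T(G_T)\}^2]$. It has a unique zero and a nonsingular quadratic expansion there, and the loss is uniformly Lipschitz on a compact set. The least squares estimator therefore has error $O_p(n^{-1/2})$ (van der Vaart, 1998, Theorem 5.7 and Corollary 5.53).

Suppose that $\check\theta_{t+1}$ is consistent. Write $L_n(\theta_t,\theta_{t+1},\lambda)$ for (2), and $L_\infty$ for its population version. The map $(\theta,\lambda)\mapsto\rho_t(\theta,\lambda)$ is continuous in the supremum norm on a compact set. A finite net and the Glivenko–Cantelli property of orthants give $\sup|L_n-L_\infty|=o_p(1)$. Also, $L_\infty$ is uniformly continuous. Thus
$$L_\infty(\check\theta_t,\theta_{t+1}^*,\check\lambda_t)\le L_n(\theta_t^*,\check\theta_{t+1},\lambda_t^*)+o_p(1)=o_p(1).$$

Orthants determine a finite signed measure, so $L_\infty=0$ is equivalent to (1). By identification and compactness, $L_\infty(\theta_t,\theta_{t+1}^*,\lambda)$ is bounded away from zero on $\{|\theta_t-\theta_t^*|\ge\varepsilon\}$. Hence $\check\theta_t$ is consistent, and backward induction gives the first assertion.

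At a history with a unique optimal treatment, the estimated treatment contrast has the correct sign with probability tending to one. At any other history, both treatments are optimal. ∎

## Web Appendix C: Proof of Theorem 3

We omit the stage index when it is fixed, and write $R=R_{pse,t}$ and $B=B_t(\theta^*)$. Norms $\|\cdot\|_r$ refer to $\nu_t$. The symbol $\lesssim$ hides constants that do not depend on $n$. Put
$$r_n=(\log n)^{1/2}\max_{t<T}n^{-\alpha_t/(2\alpha_t+p_t)}=o(n^{-1/4}).$$

**Step 1: the population quantities.** Condition 2 gives $E\{R(x^\top B)^2\mid g,C_t=1\}\gtrsim|x|^2$. Comparing two independent copies, one with $R=0$ and one with $R=1$, gives
$$\operatorname{var}(x^\top\varrho\mid g,C_t=1)\ge P(R=0\mid g,C_t=1)\,E\{R(x^\top B)^2\mid g,C_t=1\}.$$
So, when $\theta_{t+1}=\theta_{t+1}^*$, the eigenvalues of $J(g;\theta,e)$ and $\Omega(g;\theta,e)$ are bounded away from zero and infinity, uniformly in $g$, $\theta_t$ and $|e|\le M$. In particular, the projection (5) exists and is unique. Its normal equations are
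$$\int a_t^\top J_t\xi\,d\nu_t=0\qquad(\xi\in\mathcal N_t^0). \tag{9}$$

If $t<t'$, then $a_t^\top\rho_t$ is a function of $G_{t'}$ on $\{C_{t'}=1\}$. By (1), the summands of $\Psi$ are uncorrelated. Together with (9), this gives
$$E(\Psi\Psi^\top)=\mathcal I=\sum_t\int a_t^\top D_t\,d\nu_t. \tag{10}$$

We have $J=fP(R=0\mid g,C_t=1)E(BB^\top\mid g,C_t=1,R=0)$, and hence
$$J(-\mu,1)^\top=f\kappa\,(0,1)^\top .$$
Therefore (3) is equivalent to
$$f\,(0,\dot Q^\top\delta)^\top\in J\mathcal N^0\quad\Longrightarrow\quad\delta=0. \tag{11}$$

Suppose that $\delta=(\delta_1,\dots,\delta_T)$ satisfies $\delta^\top\mathcal I\delta=0$. The last stage gives $\delta_T=0$. If $\delta_{t+1}=0$, then $D_t\delta=-f_t(0,\dot Q_t^\top\delta_t)^\top$ lies in $J_t\mathcal N_t^0$, so $\delta_t=0$. Thus $\mathcal I$ is nonsingular.

**Step 2: the smoother.** Suppose that $\tilde\theta_{t+1}-\theta_{t+1}^*=O_p(r_n)$. Evaluate the estimates at $\tilde\theta_{t+1}$ and the population functions at $\theta_{t+1}^*$. We show that
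$$\sup_{g,\theta_t,|e|\le M}\big(|\hat m-m|+|\hat J-J|+|\hat\Omega-\Omega|\big)=O_p(r_n),\qquad \Big\|\sup_{\theta_t,|e|\le M}|\hat D-D|\Big\|_2=o_p(1). \tag{12}$$

Write $\langle W\rangle_n$ for the estimate of $\langle W\rangle$. The kernel $K$ has an orthonormal basis with a bounded number of functions on each cube, each of size $O(\ell^{-p/2})$. For $|W|\le1$, each empirical coefficient has variance $O(1/n)$. Bernstein's inequality and a union bound over the $O(\ell^{-p})$ coefficients give
$$E\|\langle W\rangle_n-K\langle W\rangle\|_\infty\lesssim\{\log n/(n\ell^p)\}^{1/2}\lesssim r_n .$$
By Taylor's theorem, $\|K\langle W\rangle-\langle W\rangle\|_\infty$ is at most a constant times $\ell^\alpha$ times the Hölder norm of $\langle W\rangle$. Without smoothness, this bias still tends to zero in $L^2$.

Let $S_n(g;W)$ be the training mean of $C_t|K(g,G)|\,|W|$. The kernel is bounded by a constant times $\ell^{-p}$ and vanishes unless its arguments share a cube. The same inequality applied to cube counts, and direct integration, give
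$$\|S_n(\cdot;1)\|_\infty=O_p(1),\qquad E\|S_n(\cdot;W)\|_1\lesssim E(C_t|W|). \tag{13}$$

The entries of $m,J,\Omega$ are linear combinations, with bounded coefficients, of $\langle1\rangle$ and $\langle RV^j\exp(ce^\top B)\rangle$ for $j,c\in\{0,1,2\}$. Expand the exponential in powers of $V$. By Condition 3, the expected supremum error for $\langle RV^i\rangle$ is at most $r_nL_1^{i+1}$, for a constant $L_1$. The factorials in the series make these bounds summable, uniformly over $|e|\le M$. By (13), replacing $V$ by $V(\tilde\theta)$ adds $O_p(r_n)$. This proves the first part of (12).

The entries of $D$ involve the same terms, some with an extra bounded factor $\dot V$. At $\theta_{t+1}^*$, the series argument and dominated convergence give $L^2$ convergence, uniformly in $e$. It remains to replace $\dot V(\theta^*)$ by $\dot V(\tilde\theta)$. Put
$$W_\varepsilon=R\sup_{|\theta-\theta^*|\le\varepsilon}|\dot V(\theta)-\dot V(\theta^*)|.$$
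This variable is bounded, and Condition 4 gives $E(C_tW_\varepsilon)\to0$ as $\varepsilon\to0$. Take $\varepsilon=n^{-1/4}$. By (13),
$$\|S_n(\cdot;W_\varepsilon)\|_2^2\le\|S_n(\cdot;W_\varepsilon)\|_\infty\|S_n(\cdot;W_\varepsilon)\|_1=o_p(1),$$
which completes (12).

**Step 3: the preliminary rate.** Fix $\theta_{t+1}=\theta_{t+1}^*$, and write $m(\theta_t,\eta)$ for the function $g\mapsto m\{g;\theta,\eta(g)\}$. Consider only $\eta\in\mathcal N$ with $|\eta|\le M$. The Jacobian of $m$ in $e$ is $J$, which is uniformly positive definite. Hence
$$\|\eta-\eta'\|_4\lesssim\|m(\theta_t,\eta)-m(\theta_t',\eta')\|_4+|\theta_t-\theta_t'|. \tag{14}$$

We claim that
$$|\theta_t-\theta_t^*|+\|\eta-\eta^*\|_4\lesssim\|m(\theta_t,\eta)\|_4. \tag{15}$$
By (14), it is enough to bound the first term. If that bound fails, there are $\delta_j\ne0$ and $\eta_j$ with $\|m(\theta_t^*+\delta_j,\eta_j)\|_4=o(|\delta_j|)$. Pass to a subsequence along which $\delta_j$ converges and $\delta_j/|\delta_j|$ tends to a unit vector $\delta$.

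By (14), $\eta_j$ is Cauchy in $L^4$. Its limit is bounded, lies in $\mathcal N$, and solves (1) together with the limit of $\theta_t^*+\delta_j$. Identification gives $\delta_j\to0$. Another use of (14) gives $\|\eta_j-\eta^*\|_4=O(|\delta_j|)$.

Now expand $m$ around the truth. The remainder has $L^2$ norm $O(\|\eta_j-\eta^*\|_4^2)+o(|\delta_j|)$. Therefore
$$J(\eta_j-\eta^*)/|\delta_j|\to f\,(0,\dot Q^\top\delta)^\top\quad\text{in }L^2.$$
The space $J\mathcal N^0$ is closed, so this contradicts (11) and proves (15).

The true pair is feasible in estimation Step 2. By (12), $\|m(\tilde\theta_t,\tilde\eta_t)\|_4=O_p(r_n)$. Starting from the least squares rate in Web Appendix B, backward induction and (15) give
$$|\tilde\theta_t-\theta_t^*|+\|\tilde\eta_t-\eta_t^*\|_4=O_p(r_n)\qquad(t<T). \tag{16}$$

**Step 4: the estimated weights.** From here on, hatted matrices are evaluated at $(\tilde\theta,\tilde\eta)$. By Step 1 and (12), the eigenvalues of $\hat J$ and $\hat\Omega$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. By (12) and (16),
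$$\|\hat J-J\|_4=O_p(r_n),\qquad\|\hat\Omega-\Omega\|_2+\|\hat D-D\|_2=o_p(1).$$

Test both sets of normal equations against the columns of $\hat\Xi-\Xi$ and subtract. The Cauchy–Schwarz inequality yields
$$\|\hat\Xi-\Xi\|_2\lesssim\big\|\hat J\hat\Omega^{-1}(\hat D-\hat J\Xi)-J\Omega^{-1}(D-J\Xi)\big\|_2 .$$
The right side is $o_p(1)$. Indeed, a bounded sequence that tends to zero in measure, multiplied by a fixed $L^2$ function, tends to zero in $L^2$. Thus $\|\hat a_t-a_t\|_2=o_p(1)$.

This also holds for $t=T$. Nearest-neighbour regression of a bounded response is $L^2$-consistent for every covariate law, provided the number of neighbours tends to infinity and is $o(n)$, and ties are handled as in Stone (1977).

**Step 5: the estimating function at the truth.** Condition on one training half. For a patient in the other half, consider
$$\hat a_t^\top\rho_t(\theta^*,\tilde\eta_t)-a_t^\top\rho_t .$$
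Its conditional second moment is at most a constant times
$$\|\hat a_t-a_t\|_2^2+\int|a_t|^2|\tilde\eta_t-\eta_t^*|^2d\nu_t=o_p(1),$$
with the second term absent when $t=T$.

Its conditional mean is zero when $t=T$. When $t<T$, the difference $\tilde\eta-\eta^*$ lies in $\mathcal N^0$. The estimated normal equations therefore give $\int\hat a^\top\hat J(\tilde\eta-\eta^*)\,d\nu=0$ exactly. By Taylor's theorem and Hölder's inequality, the conditional mean is
$$\int\hat a^\top m(\theta_t^*,\tilde\eta)\,d\nu=\int\hat a^\top(J-\hat J)(\tilde\eta-\eta^*)\,d\nu+O\big(\|\hat a\|_2\|\tilde\eta-\eta^*\|_4^2\big)=O_p(r_n^2).$$
Conditional Chebyshev's inequality, applied to each half, now gives
$$\mathbb P_n\hat\Psi(\theta^*)=\mathbb P_n\Psi+o_p(n^{-1/2}). \tag{17}$$

**Step 6: linearization in $\theta$.** By Conditions 1 and 4, the derivative $\dot\rho_t=\partial_\theta\rho_t(\theta^*,\eta_t^*)$ exists almost surely and is bounded. The variable
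$$\omega_{t,n}=\sup_{0<|\delta|\le2n^{-1/4}}\frac{|\rho_t(\theta^*+\delta,\eta_t^*)-\rho_t-\dot\rho_t\delta|}{|\delta|}$$
is bounded and tends to zero almost surely. The increment $\varrho_t(g;\theta^*+\delta,e)-\varrho_t(g;\theta^*,e)$ is Lipschitz in $e$ with constant $O(|\delta|)$. So, uniformly over $0<|\delta|\le2n^{-1/4}$,
$$\frac{|\mathbb P_n\{\hat\Psi(\theta^*+\delta)-\hat\Psi(\theta^*)\}-\mathcal I\delta|}{|\delta|}\lesssim\sum_t\mathbb P_n\big\{C_t|\hat a_t|(\omega_{t,n}+|\tilde\eta_t-\eta_t^*|)\big\}+\Big|\sum_t\mathbb P_n\hat a_t^\top\dot\rho_t-\mathcal I\Big|. \tag{18}$$
The first term on the right is $o_p(1)$ by the conditional Markov and Cauchy–Schwarz inequalities. The second is $o_p(1)$ by Step 4, the law of large numbers and (10).

By (16), with probability tending to one the search region for $\hat\theta$ lies within $2n^{-1/4}$ of $\theta^*$ and contains $\theta^*-\mathcal I^{-1}\mathbb P_n\Psi$. At that point, (17) and (18) make the criterion $o_p(n^{-1/2})$. It is then also $o_p(n^{-1/2})$ at $\hat\theta$, so
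$$\mathcal I(\hat\theta-\theta^*)=-\mathbb P_n\Psi+o_p\big(n^{-1/2}+|\hat\theta-\theta^*|\big).$$
This gives the stated expansion. The central limit theorem and (10) give the limit law.

Step 5 and Lipschitz continuity in $\theta$ give $\mathbb P_n|\hat\Psi(\hat\theta)-\Psi|^2=o_p(1)$, so the variance estimator is consistent. Consistency of the rules follows as in Web Appendix B. ∎

## Web Appendix D: Proof of Theorem 4

The law of $O$ consists of an initial law and a sequence of transition kernels. On $\{C_t=1\}$, the stage $t$ kernel leads from $G_t$ to $(C_{t+1},C_{t+1}G_{t+1})$ if $t<T$, and to $Y_T$ if $t=T$.

**The moment equations describe the model.** Take kernels that satisfy (1) at some $(\theta,\eta)$, with each $\eta_t\in\mathcal N_t$ bounded. Suppose also that positivity holds among complete cases. We construct a full-data law that generates them.

Let $\Pi_t(g,dg')$ be the part of the stage $t$ kernel on $\{C_{t+1}=1\}$. Give $G_1$ the same law under both values of $R_1$. Given $G_t=g$, and independently of $R_1,\dots,R_t$, draw $(R_{t+1},G_{t+1})$ from
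$$\Pi_t(g,dg')\ \text{ on }\{R_{t+1}=1\},\qquad \exp\{\eta_t(g)^\top B_t(\theta)\}\,\Pi_t(g,dg')\ \text{ on }\{R_{t+1}=0\}.$$
Draw $Y_T$ from the last kernel.

The first equation in (1) makes each transition a probability kernel. The second shows, by backward induction, that the Q-functions are $Q_t(\cdot;\theta_t)$. Assumptions 3, 4 and 8 hold by construction. Generating the covariates, treatments and outcomes in time order from independent noise variables supplies potential outcomes that satisfy Assumptions 1 and 2.

**Submodels.** Fix $\delta\in\mathbb R^k$ and bounded $\xi_t\in\mathcal N_t^0$ for $t<T$, and put $\xi_T=0$. Let $\rho_{t,\varepsilon}=\rho_t(\theta^*+\varepsilon\delta,\eta_t^*-\varepsilon\xi_t)$, and define
$$b_{t,\varepsilon}(g)=-E(\rho_{t,\varepsilon}\rho_t^\top\mid g,C_t=1)^{-1}E(\rho_{t,\varepsilon}\mid g,C_t=1).$$
We have $|\rho_{t,\varepsilon}-\rho_t|\lesssim|\varepsilon|$. For small $\varepsilon$, the inverse therefore exists and $|b_{t,\varepsilon}|\lesssim|\varepsilon|$.

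Multiply the stage $t$ kernel by $1+\rho_t^\top b_{t,\varepsilon}(G_t)$. The result is a probability kernel under which $\rho_{t,\varepsilon}$ has conditional mean zero. Positivity is preserved because the multiplier is uniformly close to one. By the construction above, this defines a submodel $P_\varepsilon$ with parameter $\theta^*+\varepsilon\delta$.

Condition 4 and dominated convergence give $b_{t,\varepsilon}/\varepsilon\to-\Omega_t^{-1}(D_t\delta-J_t\xi_t)$. The likelihood ratio is $\prod_t(1+\rho_t^\top b_{t,\varepsilon})$. By dominated convergence again, the submodel is differentiable in quadratic mean, with score
$$S_{\delta,\xi}=-\sum_t(D_t\delta-J_t\xi_t)^\top\Omega_t^{-1}\rho_t .$$
These scores form a linear space. Bounded functions are dense in $\mathcal N_t^0$, so we may let $\xi_t\to\Xi_t\delta$ in $L^2$. Then $S_{\delta,\xi}\to-\delta^\top\Psi$ in $L^2(P_0)$.

**Proof of (a).** Equations (9) and (10), and orthogonality between stages, give
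$$E(-\mathcal I^{-1}\Psi\,S_{\delta,\xi})=\delta .$$
Thus $-\mathcal I^{-1}\Psi$ is a gradient of $\theta$ whose components lie in the closure of the score space. It is therefore the canonical gradient, and its covariance is $\mathcal I^{-1}$.

The convolution theorem states that, for a pathwise differentiable parameter and a linear tangent set, the limit law of a regular estimator is the convolution of some probability law with the centred normal law having the covariance of the canonical gradient (van der Vaart, 1998, Theorem 25.20). This proves (a).

**Proof of (b).** Let $\delta_1\ne0$ violate (3), and take $\delta=(\delta_1,0,\dots,0)$. By (11), $D_1\delta\in J_1\mathcal N_1^0$, while $D_t\delta=0$ for $t>1$. So $\xi$ can be chosen to make $\|S_{\delta,\xi}\|_{L^2(P_0)}$ arbitrarily small.

Differentiability in quadratic mean and subadditivity of squared Hellinger distance give
$$\limsup_n\,d_{\rm TV}\big(P_0^n,P_{1/\sqrt n}^n\big)\le\tfrac12\|S_{\delta,\xi}\|_{L^2(P_0)} .$$
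Suppose that a regular estimator $\bar\theta_1$ has limit law $\mathcal L$. Then $\sqrt n(\bar\theta_1-\theta_1^*)$ tends to $\mathcal L$ under $P_0^n$, and to $\mathcal L$ translated by $\delta_1$ under $P_{1/\sqrt n}^n$. Total variation is lower semicontinuous under weak convergence, so these two limits are arbitrarily close and hence equal. No probability law on a Euclidean space is invariant under a nonzero translation. This contradiction proves (b). ∎

## References

Ai, C. and Chen, X. (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. *Journal of Econometrics* 170, 442–457.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32, 189–218.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

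Domínguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72, 1601–1615.

Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society* 27, 217–238.

Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. *Journal of the American Statistical Association* 106, 157–165.

Lee, D., Morikawa, K. and Kim, J. K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.

Li, M., Ma, Y. and Zhao, J. (2022). Efficient estimation in a partially specified nonignorable propensity score model. *Computational Statistics & Data Analysis* 174.

Li, P., Qin, J. and Liu, Y. (2023). Instability of inverse probability weighting methods and a remedy for nonignorable missing data. *Biometrics* 79. arXiv:2507.17137.

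Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. *Journal of the Royal Statistical Society, Series B* 85. arXiv:2110.05776.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association* 111, 1673–1683.

Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. *Annals of Statistics* 49, 2991–3014.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society, Series B* 65, 331–355.

Rotnitzky, A. and Robins, J. (1997). Analysis of semi-parametric regression models with non-ignorable non-response. *Statistics in Medicine* 16, 81–102.

Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103, 175–187.

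Shetty, S., Ma, Y. and Zhao, J. (2021). Avoid estimating the unknown function in a semiparametric nonignorable propensity model. arXiv:2108.04966.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5, 595–620.

Sun, B., Miao, W. and Wickramarachchi, D. S. (2023). On doubly robust estimation with nonignorable missing data using instrumental variables. arXiv:2311.08691.

Sun, J., Fu, B. and Su, L. (2025a). Weighted Q-learning for optimal dynamic treatment regimes with nonignorable missing covariates. *Biometrics* 81. arXiv:2312.01735.

Sun, J., Fu, B. and Su, L. (2025b). Robust estimation of optimal dynamic treatment regimes with nonignorable missing covariates. arXiv:2506.22892.

Uehara, M. and Kim, J. K. (2018). Semiparametric response model with nonignorable nonresponse. arXiv:1810.12519.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

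Wei, Z., Qu, A. and Miao, R. (2026). Off-policy evaluation for missingness-aware policies in MDPs with rewards missing not at random. arXiv:2606.20206.
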